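# The Cost of an Intermediate Horizon: Query, Arithmetic and Memory Bounds for Model Predictive Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Li interpolate between Forward-Forward (FF) and Back-Propagation (BP) with a Model Predictive Control (MPC) gradient that looks $h$ blocks ahead in a network of depth $T$. We determine what this gradient costs. With black-box access to the blocks and their derivatives, computing it exactly takes $h(T-h+1)$ calls, up to one forward pass. This holds already for one sample and wide affine networks near the identity. With full access to the weights of a deep linear network, the one-sample gradient has the arithmetic exponent of rectangular matrix multiplication, so every horizon matches the exponent of BP if and only if $\omega=2$. Memory, in contrast, need not be linear in $h$. When $T-h\ge\log_2h$, storing $O(\log h)$ vectors costs only a constant factor in calls. This is optimal for worst-case black-box networks of large polynomial width, when half of the working digits must be correct.

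## 1 Introduction

Back-Propagation (BP) [1] gives the gradient of a depth-$T$ network in one backward pass, but it usually stores all $T$ activations. The Forward-Forward (FF) algorithm [2] stores very little and gives up the true gradient. Ren and Li [3] join the two through Model Predictive Control (MPC): each block is trained on the loss measured $h$ blocks later. For deep linear networks near the identity, they bound the squared sine of the angle to the true gradient by $O((1-h/T)^3)$. They then select $h$ by weighing this error against a memory cost that is linear in $h$.

The cost side of this balance describes one implementation. That implementation runs
$$d=T-h+1$$
overlapping backward passes of length $h$. It therefore takes $T$ block derivatives at either endpoint and about $T^2/4$ in the middle. The passes cross the same blocks, so one may hope to merge them. How cheaply can *any* method compute the MPC gradient?

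Our contributions are the following.

- **The passes cannot be merged.** In wide networks, exact black-box computation needs $hd$ calls. This is a case of a rank formula for every linear way of splitting the loss (Theorem 3.1). For worst-case wide networks, even a constant average correlation per window needs $\Omega(hd)$ calls (Theorem 3.3).
- **With access to the weights, the problem is matrix multiplication.** For one sample in a deep linear network of width $n$, the arithmetic complexity is $Tn^{\omega(\kappa)+o(1)}$. Here $n^\kappa=\min\{h,d,n\}$, and $\omega(\kappa)$ is the exponent of an $n\times n$ by $n\times n^\kappa$ product (Theorem 3.4).
- **Memory can be reduced exponentially, and no further.** For $s\le\min\{h,d\}$, storing $2s+1$ vectors allows $O(dh^{1+1/s})$ calls. On worst-case networks of width at least $96T^6$, a black-box algorithm with the bits of $s$ vectors needs $\Omega(dh^{1+1/(2s+1)})$ calls to get half of the digits right (Theorems 4.1 and 4.2).
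- **Long intermediate horizons are dominated.** Fix $\alpha<1$, let $T$ be large, and let $2^{\sqrt{\log_2T}}\le h\le\alpha T$. Then checkpointed BP finds the true gradient with $O(\log h)$ vectors, in fewer calls than exact black-box MPC needs on wide networks with unlimited memory (Corollary 5.1).

Section 2 reviews earlier work. Section 3 treats time, Section 4 treats memory, and Section 5 applies both to horizon selection. Section 6 discusses limitations. The longer proofs are in Appendix B.

## 2 Literature Review

Overlapping local losses appear in LoCo [4] and in interlocking back-propagation [5]. The authors of [5] note that each module performs several backward passes, and Ren and Li [3] record the count $O(h(T-h+1))$ for their static computation graph. The analogous overhead in recurrent networks led Williams and Peng [6] to change the truncation rule. These are costs of particular implementations, and we know of no earlier lower bound for the sliding-window gradient. Recent theory of FF, such as [7], concerns optimization and representations.

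Baur and Strassen [8] showed that a gradient costs only a constant multiple of the function. Other derivative computations have been related to matrix multiplication, including Hessian diagonals [9] and collections of directional derivatives [10]. Theorem 3.4 belongs to this line of work. Ranks across cuts determine the size of time-varying linear realizations [11] and of noncommutative branching programs [12]. Theorem 3.1 carries that principle to adaptive algorithms, using the conditioning method for matrix–vector queries (see, e.g., [13]).

Binomial checkpointing is due to Griewank [14], and it is optimal among checkpoint schedules [15]; see [16] for recurrent networks. Our algorithm uses it as a subroutine, and Lemma B.2 adapts its recursion. Our memory bound extracts a pebbling from an arbitrary algorithm, as Dwork, Naor and Wee do [17], and takes a union bound over memory states, as Borodin and Cook do [18]. The new part is a direct-sum argument that limits how many overlapping passes can share their recomputation.

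## 3 The Time Cost of the MPC Gradient

### 3.1 The MPC Gradient and the Access Model

Consider the network $x(t+1)=f_t(x(t),u(t))$, $0\le t<T$, with a loss $L$ that applies to every state. We shift the parameters so that their current value is $u=0$. The gradient of [3] is
$$g_h(u(t))=\nabla_{u(t)}L\big(x(\min\{t+h,T\})\big).$$
FF is $g_1$ and BP is $g_T$. For $0\le t<d$, *window* $t$ consists of the blocks $t,\dots,t+h-1$.

A *black-box algorithm* knows $x(0)$ and $L$. It learns about the blocks through *calls*, at arguments of its choice:

- a forward call returns $f_t(x,u)$;
- a tangent call returns $Df_t(x,u)v$;
- a backward call returns $Df_t(x,u)^\top p$.

Here $D$ is the derivative in $(x,u)$. The algorithm may be adaptive and randomized, and all other computation is free. Its output is any measurable function of its random string and the log of calls and answers. We count calls in the worst case. The model includes forward-mode and zeroth-order methods.

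### 3.2 Black-Box Algorithms

Ren and Li leave other ways of splitting the loss for future work. We treat all linear ones together. For weights $K=(K_{tm})_{0\le t<m\le T}$, put
$$g^K(u(t))=\sum_{m>t}K_{tm}\nabla_{u(t)}L(x(m)),\qquad \rho_j=\operatorname{rank}\,(K_{tm})_{t\le j<m}.$$
For MPC, $K_{tm}=\mathbf 1[m=\min\{t+h,T\}]$. Then $\rho_j$ is the number of windows that contain block $j$, so $\sum_j\rho_j=hd$.

**Theorem 3.1 (Exact cost).**

1. On any differentiable network, $g^K$ can be computed with $T$ forward calls and $\sum_j\rho_j$ backward calls.
2. Let $f_t(x,u)=W(t)(x+u)$ on $\mathbb R^n$, where $W(t)=I+\tilde W(t)/T$ and the entries of the $\tilde W(t)$ are i.i.d. Gaussian. Let $L(x)=\frac12\|x-y\|^2$, with $x(0),y\ne0$. Assume $n>T$; for MPC, $n>\min\{h,d\}$ is enough. Then an algorithm making fewer than $\sum_j\rho_j$ calls outputs $g^K$ with probability zero.
3. For the bias-free blocks $f_t(x,u)=(W(t)+u)x$ of [3], statement 2 holds for MPC with $(h-1)d$ in place of $hd$.

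Null events stay null after conditioning on $\max_t\|\tilde W(t)\|_2\le c$. The lower bounds therefore hold under the weight assumption of [3].

**Remark 3.2.** The formula also identifies cheap interpolations. Take the geometric weights of TD($\lambda$) [19], namely $K_{tm}=(1-\lambda)\lambda^{m-t-1}$ for $m<T$ and $K_{tT}=\lambda^{T-t-1}$. They give FF at $\lambda=0$ and BP at $\lambda=1$, and every $\rho_j$ equals one. The quadratic cost of MPC comes from its sharp cutoff.

We next allow errors. Let $\vartheta_t$ be the angle between $g_h(u(t))$ and the line spanned by its estimate, with $\vartheta_t=\pi/2$ for a zero estimate.

We use a random network $\mathcal N(n,b)$ with states $x=(a,z)\in\mathbb R^n\times\mathbb R^n$. Draw independent Haar orthogonal matrices $A_t$ and independent uniform *keys* $a_1,\dots,a_T\in\{0,\dots,2^b-1\}^n$, and set $a_0=0$. Fix a unit vector $e$, and a smooth function $\chi$ that equals one near $0$ and vanishes outside the ball of radius $1/3$. Define
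$$f_t((a,z),u)=\chi(a-a_t)\,\big(a_{t+1},\,A_t^\top(z+u)\big),\qquad L(x)=\tfrac12\|x+(0,e)\|^2,\qquad x(0)=0.$$
Then $x(t)=(a_t,0)$, and
$$g_h(u(t))=A_tA_{t+1}\cdots A_{t+h-1}e\qquad(t<d).\tag{1}$$

**Theorem 3.3 (Approximate cost).** Let $n>h$ and $b\ge1$. On $\mathcal N(n,b)$, every algorithm making $Q$ calls satisfies
$$\frac1d\sum_{t<d}\mathbb E\cos^2\vartheta_t\le\frac{Q}{hd}+\sqrt{\frac hn}+\frac1{n-h}.$$

Computing $\lfloor Q/h\rfloor$ windows and ignoring the rest is thus optimal at large width, up to rounding and one forward pass.

### 3.3 Arithmetic Complexity on Deep Linear Networks

An algorithm that reads the weights is not bound by Theorem 3.1. Consider $x(t+1)=W(t)x(t)$ on $\mathbb R^n$, with $L(x)=\frac12\|x-y\|^2$. Let $\mathcal C(n,T,h)$ be the least number of additions, subtractions and multiplications in a real arithmetic circuit that computes $g_h$ from the weights, $x(0)$ and $y$. Both FF and BP cost $\Theta(Tn^2)$.

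Let $\omega(\kappa)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^\kappa\rceil$ matrix. The usual matrix multiplication exponent is $\omega=\omega(1)$.

**Theorem 3.4 (Arithmetic cost).** Let $n\ge2$ and $n^\kappa=\min\{h,d,n\}$. There is an absolute $c>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that
$$c\,T\,n^{\omega(\kappa)}\le\mathcal C(n,T,h)\le C_\varepsilon\,T\,n^{\omega(\kappa)+\varepsilon}.$$
In particular, all horizons cost $Tn^{2+o(1)}$ at all depths if and only if $\omega=2$.

A polynomial identity on an open set holds everywhere. The lower bound therefore also applies to circuits that need only be correct near the identity. Recent preprints report $\omega\le9/4$, and $\omega(\kappa)=2$ for $\kappa\le0.465$ [20]. Our proof does not use them.

## 4 A Logarithmic-Memory Algorithm for the MPC Gradient

Windows cannot share backward calls, but they can share recomputed activations. Define
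$$r(s,i)=\min\Big\{r\ge0:\tbinom{s+r}{s}\ge i\Big\},\qquad G(s,m)=\sum_{i=1}^m r(s,i)=\sum_{r\ge0}\Big(m-\tbinom{s+r}{s}\Big)_+ .$$
Binomial checkpointing produces $m$ consecutive states in reverse order with $G(s,m)$ forward calls [15, Proposition 1]. It uses one working state and $s$ checkpoints, one of which holds the first state. From $(1+r/s)^s\le\binom{s+r}{s}\le(\mathrm e(1+r/s))^s$ we get
$$\frac{sm}{2}\Big(\frac{(m/2)^{1/s}}{\mathrm e}-1\Big)\le G(s,m)\le s\,m^{1+1/s}.\tag{2}$$

**Algorithm 1 (Shared reversal).** The input is an integer $1\le s\le\min\{h,d\}$. For each $t_0=0,s,2s,\dots$ below $d$:

1. Set $B=\{t_0,\dots,\min\{t_0+s,d\}-1\}$.
2. For $j=\max B+h$ down to $t_0$, obtain $x(j)$ by binomial checkpointing from $x(t_0)$, and do the following.
   - For each window $t\in B$ that contains block $j$, set $(p_t,\gamma)\leftarrow Df_j(x(j),0)^\top p_t$. If $j=t$ or $t=d-1$, output $\gamma$ as $g_h(u(j))$.
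   - If $j-h\in B$, set $p_{j-h}\leftarrow\nabla L(x(j))$.
3. If another batch remains, advance from $x(t_0)$ to $x(t_0+s)$.

**Theorem 4.1 (Upper bound).** In exact arithmetic, Algorithm 1 computes $g_h$ while storing at most $2s+1$ state-sized vectors. It makes $hd$ backward calls and at most $10\,d\,h^{1+1/s}$ forward calls.

*Proof.* Each $p_t$ follows the chain rule through window $t$, at a cost of $h$ backward calls. The algorithm stores $s$ such adjoints, $s$ checkpoints and one working state. There are at most $2d/s$ batches, and each makes at most $G(s,2h)+s$ forward calls. Now apply (2). ∎

For the converse, we count memory in bits and allow any encoding. An algorithm *uses $S$ bits* if each call is determined by its random string, the step number and an $S$-bit state, which it updates after each answer. Its final output may still depend on the whole log. In particular, a write-only gradient accumulator is free.

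A state-sized vector of $\mathcal N(n,b)$ takes $2nb$ bits at word length $b$. Call an algorithm *accurate* if, with probability at least $1/2$, it achieves $\sin\vartheta_t\le2^{-b/2}$ for all $t<d$.

**Theorem 4.2 (Lower bound).** Let $3\le h\le T$, let $s,b\ge1$ be integers, and let $n\ge48T^6$. An accurate algorithm on $\mathcal N(n,b)$ that uses $2nbs$ bits makes at least
$$\tfrac1{200}\,d\,h^{1+1/(2s+1)}$$
calls.

At $h=T$ this is a coarse form of the familiar binomial law for BP. The content of the theorem is the factor $d$. The proof shows that one reversal can serve only $O(s)$ windows, however their adjoints are compressed or superposed.

**Remark 4.3.** Algorithm 1 meets this accuracy requirement with $b$-bit words once $2^b\ge4h^2n$. The states are represented exactly. Round the $z$-parts of the adjoints to multiples of $2^{2-b}$. Rounding errors propagate isometrically, so their total is at most $h\sqrt n\,2^{1-b}\le2^{-b/2}$.

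**Corollary 4.4 (Memory law).** Let $h\ge3$ and $d\ge\lceil\log_2h\rceil$. Then $2\lceil\log_2h\rceil+1$ vectors suffice to compute $g_h$ in $21hd$ calls. Conversely, in the setting of Theorem 4.2, an accurate algorithm making $Chd$ calls with $C\ge1$ has $2s+1\ge\log h/\log(200C)$.

*Proof.* Take $s=\lceil\log_2h\rceil$ in Theorem 4.1, and rearrange Theorem 4.2. ∎

## 5 Consequences for Horizon Selection

The selection method of [3] treats $g_h$ as a cheaper substitute for $g_T$. We can now compare the best implementation of the substitute with checkpointed BP.

**Corollary 5.1.** Fix $\alpha\in(0,1)$ and let $T\to\infty$.

1. BP computes $g_T$ with four stored vectors and at most $10T^{3/2}$ calls. For $h=\lfloor\alpha T\rfloor$, exact MPC needs $(\alpha(1-\alpha)-o(1))T^2$ calls on the networks of Theorem 3.1, with any amount of memory.
2. If $2^{\sqrt{\log_2T}}\le h\le\alpha T$, then BP computes $g_T$ with $O(\log h)$ vectors and $o(hd)$ calls.
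3. There is an absolute $c>0$ with the following property. If $3\le h\le2^{c\sqrt{\log_2T}}$, then the $2\lceil\log_2h\rceil+1$ vectors and $21hd$ calls that suffice for $g_h$ do not suffice to compute $g_T$ accurately on $\mathcal N(n,b)$ with $n\ge48T^6$.

*Proof.* With $s$ checkpoints, BP stores $s+2$ vectors and makes $G(s,T+1)+T\le5sT^{1+1/s}$ calls. For statement 1, take $s=2$ and use Theorem 3.1. For statement 2, take $s=\lceil2\log_2h\rceil$, so that $T^{1/s}\le\sqrt h$. For statement 3, apply Theorem 4.2 with horizon $T$ and $s=2\lceil\log_2h\rceil+1$. It forces $T^{1/(2s+1)}\le4200h$, and hence $\log T=O((\log h)^2)$. ∎

For example, let $T=100$ and $h=50$. MPC needs $2550$ calls in the worst case. BP with five stored vectors needs $G(3,101)+100=597$.

## 6 Discussion

The linear memory law of [3] can be improved to a logarithmic one, while its number of backward calls cannot be improved in the black-box model. Among horizons $h\le\alpha T$, the budget of Corollary 4.4 starts to buy the true gradient at $h=2^{\Theta(\sqrt{\log T})}$. These results have three limitations.

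First, Theorems 3.3 and 4.2 use worst-case networks, and the latter requires a very large width. We do not claim them near the identity, where blocks can be inverted approximately and nearby adjoints are close. Theorems 3.1 and 3.4 do hold there, but they concern exact computation.

Second, Theorem 3.4 determines an exponent, and it separates MPC from BP only if $\omega(\kappa)>2$. The bounds for linear networks also concern one sample. For the whitened matrix loss of [3], every horizon can be computed with $O(T)$ square matrix products.

Third, we measure total work. Local losses may still shorten a parallel schedule [5] or act as a regularizer.

## Appendix A: An Example of the Rank Formula

Let $T=5$ and $h=3$. The windows are $\{0,1,2\}$, $\{1,2,3\}$ and $\{2,3,4\}$. At block $2$, the matrix $(K_{tm})_{t\le2<m}$ is the $3\times3$ identity, so three independent adjoints must cross that block. The five ranks are $1,2,3,2,1$, giving nine backward calls. For FF and BP all five ranks equal one.

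## Appendix B: Proofs of the Theorems

### B.1 Conditioning on Matrix–Vector Products

We use two standard facts about adaptively chosen products. Both follow by induction on the products, using rotational invariance. Write $\Pi_U$ for the orthogonal projection onto $U$.

**(G)** Let $W$ be a fixed matrix plus a matrix of i.i.d. Gaussians. Suppose that $Wv$ has been observed for vectors spanning $V$, and $W^\top p$ for vectors spanning $U$. Conditionally, $W$ is a known matrix plus $\Pi_{U^\perp}\Gamma\Pi_{V^\perp}$, where $\Gamma$ has i.i.d. centred Gaussian entries.

**(H)** Let independent Haar matrices be queried by products $Av$ and $A^\top v$. Each matrix $A$ is then known on a subspace $U$, spanned by the queries of the first kind and the answers of the second kind. Conditionally, the matrices are independent, and each is a uniform isometry from $U^\perp$ to $(AU)^\perp$. Hence, for a known vector $p$,
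$$Ap=A\Pi_Up+\operatorname{dist}(p,U)\,\xi,$$
where $\xi$ is uniform on the unit sphere of $(AU)^\perp$.

A call to block $t$ of $\mathcal N(n,b)$ *opens* that block if $\|a-a_t\|<1/2$. All other calls return zero. Given the keys, the answer to an opening call is determined by one product with $A_t$ or $A_t^\top$. For forward and tangent calls this follows from linearity. For a backward call, with $p_z$ the $z$-part of $p$, use $\langle p_z,A_t^\top(z+u)\rangle=\langle A_tp_z,z+u\rangle$.

### B.2 Proof of Theorem 3.1

For $t\le j<m$, let
$$p^m_{j+1}=\nabla_{x(j+1)}L(x(m)),\qquad v_{t,j}=\sum_{m>j}K_{tm}\,p^m_{j+1}.$$

*Upper bound.* The chain rule gives $g^K(u(j))=D_uf_j^\top v_{j,j}$ and
$$v_{t,j-1}=D_xf_j^\top v_{t,j}+K_{tj}\nabla L(x(j))\qquad(t<j).$$
After a forward pass, start from $v_{t,T-1}=K_{tT}\nabla L(x(T))$ and decrease $j$. The vectors $v_{0,j},\dots,v_{j,j}$ are known linear combinations of $\rho_j$ of them. So $\rho_j$ backward calls suffice at block $j$.

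*Lower bound.* Here $p^m_{j+1}=W(j+1)^\top\cdots W(m-1)^\top(x(m)-y)$. For at most $n$ consecutive values of $m$, these vectors are almost surely independent. To see this, note that their Gram determinant is a polynomial in the weights. It is nonzero when $W(j)=0$ and every later $W(i)^\top$ is the same cyclic permutation of a basis containing $y$. Under either width assumption it follows that, almost surely,
$$\dim\operatorname{span}\{v_{t,j}:t\le j\}=\rho_j<n.$$

Fix $j$. Reveal the random string, all $W(i)$ with $i\ne j$, and the product $W(j)x(j)$. This determines all states and all $v_{t,j}$. Each call to block $j$ amounts to one further product.

Suppose that the run makes fewer than $\rho_j$ calls to block $j$. In (G) we then have $\dim U<\rho_j$ and $\dim V\le\rho_j<n$. Some $v_{t,j}$ lies outside $U$, so $W(j)^\top v_{t,j}$ has a conditional law without atoms. Now
$$g^K(u(t))=(\text{known vector})+W(t)^\top\cdots W(j-1)^\top\,W(j)^\top v_{t,j},$$
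and the revealed matrices are almost surely invertible. The output is therefore correct with conditional probability zero. A run with fewer than $\sum_j\rho_j$ calls has such a block $j$, which proves statement 2.

For statement 3, $g_h(u(t))=v_{t,t}\,x(t)^\top$, and $x(t)\ne0$ almost surely. The same argument applies to the rows $t<j$. Their rank is the number of windows that contain $j$ and do not start at $j$. These numbers sum to $(h-1)d$. ∎

### B.3 Proof of Theorem 3.3

Fix $j$, and reveal the random string, the keys and all $A_i$ with $i\ne j$. By (1), each of the $\rho_j\le h$ windows containing $j$ has
$$g_h(u(t))=B_tA_jp_t,\qquad p_t=A_{j+1}\cdots A_{t+h-1}e,$$
where $B_t$ is known and orthogonal. Let $P$ have the unit vectors $p_t$ as columns. For $t<t'$, the inner product $\langle p_t,p_{t'}\rangle$ is a coordinate of a uniform unit vector. Hence $\mathbb E\|P^\top P-I\|_F\le\rho_j/\sqrt n$.

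Let $q_j$ be the number of calls to block $j$. Let $\mathcal F$ consist of the revealed data and all observed products. If $q_j<\rho_j$, then $\dim U\le q_j<h$, and (H) gives
$$\mathbb E[\cos^2\vartheta_t\mid\mathcal F]\le\|\Pi_Up_t\|^2+\frac1{n-h}.$$
The sum $\sum_t\|\Pi_Up_t\|^2$ is at most the sum of the $q_j$ largest eigenvalues of $P^\top P$. Summing over the windows that contain $j$ therefore gives
$$\sum_t\mathbb E[\cos^2\vartheta_t\mid\mathcal F]\le q_j+\sqrt h\,\|P^\top P-I\|_F+\frac{\rho_j}{n-h}.$$
This inequality is trivial if $q_j\ge\rho_j$. Take expectations and sum over $j$. Each window is counted $h$ times, while $\sum_jq_j\le Q$ and $\sum_j\rho_j=hd$. Dividing by $hd$ completes the proof. ∎

### B.4 Proof of Theorem 3.4

We use the following published facts [8, 21, 22].

- All first partial derivatives of a polynomial with a circuit of size $M$ can be computed in size $O(M)$.
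- A bilinear map with a circuit of size $M$ has tensor rank at most $2M$.
- Circuit size and tensor rank define the same exponent $\omega(\kappa)$. This exponent is continuous and nondecreasing, and $2\le\omega(\kappa)\le2+\kappa$.

Put $k=\min\{h,d,n\}$.

*Upper bound.* The forward pass and the final outer products cost $O(Tn^2)$. If $\min\{h,d\}\le n$, at most $k$ windows cross each layer. Their adjoints can be advanced together by one $n\times n$ by $n\times k$ product.

Otherwise $k=n$, and we use the sliding-window method of [23]. Cut the layers into runs of length $h-1$, and form all prefix and suffix products within each run. This takes $O(T)$ square products. Each product of $h-1$ consecutive weights is a suffix times a prefix, so each window needs two more matrix–vector products. The last window is handled by ordinary BP. Rounding $\kappa$ up to a finite grid makes $C_\varepsilon$ independent of $\kappa$.

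*Lower bound.* The output depends on every weight, so $\mathcal C\ge Tn^2/2$. This settles the case $k<4$. For $k\ge4$, put $q=\lfloor k/4\rfloor$ and $n'=\lfloor n/4\rfloor$. Reserve one coordinate vector $e_0$ and three registers $(v,w,z)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{n'}$. Let $e_1,\dots,e_q$ be the basis of the first register.

We substitute constants and variables for the circuit's inputs. Each $W(j)^\top$ will act on the registers and be the identity on the other coordinates. Set $x(0)=e_0$ and $y=e_0-e_1$. Then $x(t)=e_0$ for all $t$, and the circuit outputs
$$g_h(u(t))\,e_0=W(t+1)^\top\cdots W(t+h-1)^\top e_1\qquad(t<d).$$

Since $h+q-1\le\min\{T,2h\}$, there are at least $T/(4h)$ disjoint stretches of $h+q-1$ layers. In a stretch starting at $t_0$, choose the transposed weights as follows:

- the first $q$ are the identity;
- the next $h-q$ have a product $M$, specified below;
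- the last $q-1$ shift $e_1,\dots,e_q$ cyclically.

Window $t_0+i$ then outputs $Me_{i+1}$, for $0\le i<q$.

Fill the middle layers with $\lfloor h/4\rfloor\ge h/8$ triples of maps, padded with identities. Each triple has its own variable matrices $X,Y,Z$, and applies in turn
$$z\leftarrow Zv,\qquad z\leftarrow Yz,\qquad w\leftarrow w+Xz.$$
The $w$-part of $Me_i$ is $\sum XYZe_i$, summed over the triples of the stretch. Adding at most $T$ outputs therefore gives
$$F=\sum_{i=1}^N\operatorname{tr}(X_iY_iZ_i),\qquad N\ge T/32.$$
The derivatives of $F$ in the entries of the $X_i$ are the entries of the $Y_iZ_i$. Thus $N$ independent $n'\times n'$ by $n'\times q$ products have total rank $O(\mathcal C)$. Let $\tau$ be the tensor of an $n\times n$ by $n\times k$ product. It splits into at most $8^3$ of the smaller products. So the direct sum $N\odot\tau$ of $N$ copies also has rank $O(\mathcal C)$.

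We finish with Schönhage's argument [24]. Write $R$ for rank, and let $\beta=\lceil R(N\odot\tau)/N\rceil=O(\mathcal C/T)$. Then
$$R(N\odot\tau^{\otimes(j+1)})\le R\big((N\beta)\odot\tau^{\otimes j}\big)\le\beta\,R(N\odot\tau^{\otimes j}).$$
Hence an $n^j\times n^j$ by $n^j\times k^j$ product has rank at most $N\beta^j$. Letting $j\to\infty$ gives $n^{\omega(\kappa)}\le\beta=O(\mathcal C/T)$. ∎

### B.5 Proof of Theorem 4.2

We may assume that the algorithm makes exactly $Q\le T^3$ calls, since a larger $Q$ already satisfies the theorem. Put $S=2nbs$, $\sigma=2s+1$ and $\Delta=2T^3$. The estimates below hold for each fixed random string. A *configuration* is a step number together with a memory state.

The *word* of a run lists the blocks that it opens, in order. A letter $j$ is *unsupported* in a word if it occurs and no $j-1$ precedes its first occurrence. The *load* of a word is the largest number of unsupported letters in any of its suffixes.

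Passing to a contiguous subword does not increase the load. Neither does deleting all letters outside an interval. Indeed, only the least letter of the interval can become newly unsupported in a suffix. If it does, the least letter of the original suffix was unsupported and has been deleted.

For $P=(p_1,\dots,p_k)$ and a subspace $U$, write
$$\operatorname{vol}(P\mid U)=\prod_{i=1}^k\operatorname{dist}\big(p_i,\;U+\operatorname{span}(p_1,\dots,p_{i-1})\big).$$
We need four lemmas, which are proved after the theorem.

**Lemma B.1.** With probability at least $7/8$, the word of the run has load at most $\sigma$.

**Lemma B.2.** Suppose that a word on $\{1,\dots,\ell\}$ has load at most $\sigma$ and contains $\ell,\ell-1,\dots,1$ as a subsequence. Then its length is at least $G(\sigma,\ell+1)$.

**Lemma B.3.** Let $\xi$ be uniform on the unit sphere of $E\subseteq\mathbb R^n$, where $\dim E\ge n-\Delta$. If $F\subseteq E$ is a subspace with $\dim F\le\Delta$, then $\mathbb E\operatorname{dist}(\xi,F)^{-n/2}\le3^\Delta$.

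**Lemma B.4.** Let $A_1,\dots,A_\ell$ be independent Haar matrices, and let $P$ consist of $k\le T$ fixed independent vectors. Consider several deterministic adaptive procedures, called *threads*, each of which sees only its own answers. Together they request at most $Q$ products with these matrices or their transposes. Assume that no thread's sequence of matrix indices contains $\ell,\ell-1,\dots,1$ as a subsequence. Let $U_0$ be a subspace of dimension at most $k$ determined by all their logs. Then
$$\mathbb E\operatorname{vol}(A_1\cdots A_\ell P\mid U_0)^{-n/2}\le3^{\Delta k\ell}\operatorname{vol}(P\mid0)^{-n/2}.$$

**Proof of Theorem 4.2.**

*Step 1: groups of windows.* Put $\ell=\lceil h/2\rceil\ge2$ and $k=h+1-\ell\ge\ell$. Group $i$ consists of the windows $t<d$ with $ik\le t<(i+1)k$. They all contain the $\ell$ blocks $(i+1)k-1,\dots,ik+h-1$, which we call the group's *core*. Different groups have disjoint cores.

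Fix a group, and let $M$ be the product of its core matrices. By (1),
$$g_h(u(t))=B_tMp_t,\qquad p_t=A_{ik+h}\cdots A_{t+h-1}e.$$
The orthogonal matrix $B_t$ and the vector $p_t$ involve only matrices outside the core. The first $p_t$ equals $e$, and each later one is uniform on the sphere given the earlier ones. With $P=(p_t)$, Lemma B.3 gives
$$\mathbb E\operatorname{vol}(P\mid0)^{-n/2}\le3^{\Delta k}.\tag{3}$$
Let $\Psi=\prod_t1/\sin\vartheta_t$, with the product taken over the group.

*Step 2: segments.* A *descent* is a subsequence of calls that opens all the core blocks in decreasing order. Cut the run greedily into segments. A segment ends just before the call that would complete a descent within it, and that call begins the next segment. Segments are nonempty because $\ell\ge2$.

Let $\nu$ be the number of segments, and let $Q_{\rm core}$ be the number of openings of core blocks. On the event of Lemma B.1, apply Lemma B.2 to the core letters of a nonfinal segment together with the next call. The segment contains at least $G(\sigma,\ell+1)-1\ge G(\sigma,\ell)$ core openings. Therefore
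$$\nu-1\le Q_{\rm core}/G(\sigma,\ell).\tag{4}$$

*Step 3: guessing the memory states.* A *plan* $\pi$ is a list of configurations with increasing step numbers, beginning with the initial configuration. Start one thread of the algorithm from each. Stop it at the next listed step, at the end of the run, or just before it would complete a descent, whichever comes first.

Apply the algorithm's output function to the concatenated logs, and use zero estimates if they do not form a complete valid log. Call the estimates $\hat g_t$, and let $\Psi_\pi$ be the resulting value of $\Psi$. The starting configurations of the true segments form a plan with $\Psi_\pi=\Psi$.

Fix a plan, and condition on the keys and the matrices outside the core. Apply Lemma B.4 with $U_0=\operatorname{span}\{B_t^\top\hat g_t\}$. Each factor of $\operatorname{vol}(MP\mid U_0)$ is at most the corresponding sine, so $\operatorname{vol}(MP\mid U_0)\le1/\Psi_\pi$. Using (3) and $k(\ell+1)\le T^2$, we get
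$$\mathbb E\,\Psi_\pi^{n/2}\le3^{\Delta k(\ell+1)}\le2^{4T^5}.$$
A plan of length $|\pi|$ is specified by its set of step numbers and $|\pi|-1$ memory states. Hence $\sum_\pi2^{-S(|\pi|-1)}\le2^Q$, and
$$\mathbb E\big[\Psi^{n/2}2^{-S(\nu-1)}\big]\le\sum_\pi2^{-S(|\pi|-1)}\,\mathbb E\,\Psi_\pi^{n/2}\le2^{Q+4T^5}.$$
By Markov's inequality, except with probability $1/(8T)$,
$$\log_2\Psi\le4bs(\nu-1)+12T^5/n.\tag{5}$$

*Step 4: summing over groups.* There are at most $T$ groups, and their cores are disjoint. By (4) and (5), with probability at least $3/4$,
$$\sum_{t<d}\log_2\frac1{\sin\vartheta_t}\le\frac{4bs\,Q}{G(\sigma,\ell)}+\frac14.$$
For an accurate algorithm, the left side is at least $db/2$ with probability at least $1/2$. The two events intersect, so $Q\ge d\,G(\sigma,\ell)/(16s)$. Now use (2), together with $\ell\ge h/2$, $\sigma\ge3$ and $4^{1/3}\mathrm e<5$. This gives
$$Q\ge\frac{hd}{32}\Big(\frac{h^{1/\sigma}}5-1\Big).$$
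Accuracy also makes the left side of Theorem 3.3 at least $1/4$, so $Q\ge hd/8$. Together these give $d\,h^{1+1/\sigma}\le160Q+5hd\le200Q$. ∎

**Proof of Lemma B.1.** Fix the matrices, and run the algorithm from a fixed configuration. After each call, disclose whether it opened its block $j$. If it did, also disclose $a_j$ and $a_{j+1}$. This information determines all answers. Given it, each undisclosed key is uniform on the key set with at most $Q$ points removed. A call therefore hits an undisclosed key with conditional probability at most $1/(2^{nb}-Q)\le2^{1-nb}$.

Every unsupported letter $j\ge1$ requires such a hit. The probability of $2s+1$ such letters is at most $(2Q)^{2s+1}2^{-nb(2s+1)}$, and it is zero unless $2s+1<T$. A union bound over the $Q2^S$ configurations gives at most $(2Q)^T2^{-nb}\le1/8$. Every nonempty suffix of the true word is the word of the run from some configuration. Counting the letter $0$ as well, the load is at most $2s+1$. ∎

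**Proof of Lemma B.2.** We show by induction on $\sigma+r$ that at most $\binom{\sigma+r}{\sigma}-1$ letters occur at most $r$ times. If $r=0$, there are no such letters. If $\sigma=0$, the word and its alphabet are empty.

Otherwise, mark a subsequence $\ell,\dots,1$. Call $c$ *cold* if some suffix containing the marked $c$ has no unsupported letter in $\{2,\dots,c\}$. The letter $1$ is cold. Take the largest cold $c$ and a suffix that witnesses it.

*Letters below $c$.* In this suffix, the letters $1,\dots,c$ first occur in increasing order. Take the part after the first $c$, and keep only the letters below $c$. The resulting word contains $c-1,\dots,1$, has load at most $\sigma$, and has lost at least one occurrence of each of these letters. By induction, at most $\binom{\sigma+r-1}{\sigma}-1$ letters below $c$ occur at most $r$ times in the original word.

*Letters above $c$.* If $c<\ell$, take the prefix ending at the marked $c+1$, and keep only the letters above $c$. This word contains $\ell,\dots,c+1$. Each of its nonempty suffixes comes from a suffix of the original word that contains the marked $c+1$. There the letter $1$ is unsupported, and so is some letter in $\{2,\dots,c+1\}$, because $c+1$ is not cold. At most $\sigma-2$ unsupported letters can then exceed $c+1$, so the new word has load at most $\sigma-1$. By induction, at most $\binom{\sigma-1+r}{\sigma-1}-1$ letters above $c$ occur at most $r$ times.

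Adding one for $c$ itself and using Pascal's identity proves the claim. The length of the word is therefore
$$\sum_{r\ge0}\#\{\text{letters occurring more than }r\text{ times}\}\ge\sum_{r\ge0}\Big(\ell+1-\tbinom{\sigma+r}{\sigma}\Big)_+=G(\sigma,\ell+1).\qquad∎$$

**Proof of Lemma B.3.** Enlarge $F$ within $E$ to dimension $2\Delta$, which can only decrease the distance. With $m=\dim E$, the squared distance has law $\mathrm{Beta}(m/2-\Delta,\Delta)$. Its moment of order $-n/4$ is
$$\prod_{i=1}^{\Delta}\frac{m/2-i}{m/2-i-n/4}.$$
Since $n\ge12\Delta$, we have $m/2-i\ge3n/8$. Each factor is therefore at most $3$. ∎

**Proof of Lemma B.4.** Divide each thread into phases $\ell,\ell-1,\dots,1$, some of which may be empty. Phase $j$ lasts until the thread stops or is about to query $A_j$. By assumption, the thread has stopped by the end of phase $1$.

The threads do not communicate, so we may interleave them without changing their logs. Run phase $\ell$ of every thread, then phase $\ell-1$ of every thread, and so on. No thread queries $A_j$ during phase $j$.

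Put $P_\ell=P$. After phase $j$, additionally reveal $P_{j-1}=A_jP_j$, one column at a time. For $j\ge1$, let $U_j$ be the subspace on which $A_j$ is known during phase $j$. Thus $U_\ell=0$ and $\dim U_j\le Q$. At the end of phase $j$, the objects $P_j$, $U_j$ and $U_{j-1}$ are all determined. For $j=1$, this holds because all threads have stopped.

Let $p_1,\dots,p_k$ be the columns of $P_j$. Just before $A_jp_i$ is revealed, $A_j$ is known on
$$U=U_j+\operatorname{span}(p_1,\dots,p_{i-1}),\qquad\dim U\le\Delta.$$
Let $F$ be the projection of $U_{j-1}$ onto $E=(A_jU)^\perp$. By (H),
$$\operatorname{dist}\big(A_jp_i,\;U_{j-1}+\operatorname{span}(A_jp_1,\dots,A_jp_{i-1})\big)\ge\operatorname{dist}(A_jp_i,\;U_{j-1}+A_jU)=\operatorname{dist}(p_i,U)\operatorname{dist}(\xi,F),$$
where $\xi$ is conditionally uniform on the unit sphere of $E$. Applying Lemma B.3 to each column gives
$$\mathbb E\operatorname{vol}(P_{j-1}\mid U_{j-1})^{-n/2}\le3^{\Delta k}\,\mathbb E\operatorname{vol}(P_j\mid U_j)^{-n/2}.$$
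Iterating over $j=1,\dots,\ell$ proves the lemma. ∎
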